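# Radius Theorems for Moving Solutions and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the minimization of a $\mathcal C^2$ function over a polyhedral convex set in $\mathbb R^n$, Dontchev, Eberhard and Rockafellar identified the radius of the strong second-order sufficient condition with a least eigenvalue $\bar\mu$, provided that the solution is held fixed. They asked whether that proviso can be relaxed. We give a formula for the radius when the solution may move and perturbations are measured by their first and second derivatives. We then determine how well this radius can be estimated for quadratic objectives. For every $\gamma\in(0,1)$ it is NP-hard to tell whether it equals $\bar\mu$ or is at most $2^{-n^\gamma}\bar\mu$, even for convex problems with integer data bounded by $n$. Under box constraints, with or without convexity, the associated condition number $\operatorname{cond}$ has an upper bound that is computable in polynomial time and does not exceed $100(n\operatorname{cond})^{3/2}$. Unless P = NP, the exponent $3/2$ cannot be lowered, even for convex objectives.

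**Key Words.** radius theorem, monotone mappings, strong second-order sufficient condition, quadratic programming, condition number, hardness of approximation.

**AMS Subject Classification.** 49J53, 90C20, 90C31, 90C60.

## 1 Introduction

In what follows $C\subset\mathbb R^n$ is a polyhedral convex set with more than one point, and $g:\mathbb R^n\to\mathbb R$ is of class $\mathcal C^2$. Vectors carry the Euclidean norm and matrices the operator norm. With the problem

$$\text{minimize } g(x) \text{ over } x\in C \tag{1}$$

we associate the mapping $F=\nabla g+N_C$, whose zeros are the *critical points* of (1). Thus $v\in F(x)$ means that $x$ is critical for the tilted objective $g-\langle v,\cdot\rangle$. For such a pair, the *critical cone* is $K=T_C(x)\cap[\nabla g(x)-v]^\perp$ and the *critical subspace* is $L(x,v)=K-K$. We set

$$\mu(x,v)=\min\{\langle \xi,\nabla^2g(x)\xi\rangle \mid \xi\in L(x,v),\ \|\xi\|=1\},$$

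with $\min\emptyset=\infty$. The *strong second-order sufficient condition* (SOSC) is the inequality $\mu(x,v)>0$. We fix a critical point $\bar x$ of (1) with $\bar\mu:=\mu(\bar x,0)>0$.

A $\mathcal C^2$ perturbation $h$ leads to the problem

$$\text{minimize } g(x)+h(x) \text{ over } x\in C. \tag{2}$$

By [4, Theorem 8], the least value of $\|\nabla^2h(\bar x)\|$ for which SOSC fails at $\bar x$ in (2) is $\bar\mu$. (We read that theorem with $\nabla h(\bar x)=0$, so that the critical subspace does not change.) The radius is then an eigenvalue, and it is easy to compute. Most perturbations, however, displace the solution. After Theorem 9 of [4] it is suggested that sensitivity analysis might remove the requirement that $\bar x$ stay in place, and the matter is left open.

To pose the question precisely, we measure perturbations by

$$\|h\|_*=\sup_{x\in\mathbb R^n}\max\{\|\nabla h(x)\|,\|\nabla^2h(x)\|\}.$$

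Let $\operatorname{rad}$ be the supremum of all $r>0$ for which there is a continuous function $h\mapsto x(h)$ on $\{h\mid\|h\|_*<r\}$ such that $x(0)=\bar x$ and $x(h)$ is a critical point of (2) satisfying SOSC. We will see that $0<\operatorname{rad}\le\bar\mu$. For convex $g$, it turns out that $\operatorname{rad}$ is the infimum of $\|h\|_*$ over all $h$ for which SOSC fails at some critical point of (2).

By a *quadratic instance* we mean a problem (1) with $g(x)=\frac12\langle x,Ax\rangle+\langle a,x\rangle$, $A$ symmetric, together with a point $\bar x$ as above, all data being rational. Its *condition number* is

$$\operatorname{cond}=\max\{1,\ \|A\|/\operatorname{rad}\}.$$

A *box* is a product of closed intervals with nonempty interiors, bounded or not. Our main result is the following.

**Theorem 1** (limits of radius theorems for moving solutions).

(a) *For every $\gamma\in(0,1)$ it is NP-hard to distinguish quadratic instances with $\operatorname{rad}=\bar\mu$ from those with*

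$$\operatorname{rad}\le 2^{-n^\gamma}\bar\mu .$$

*This holds even when $A$ is diagonal and positive semidefinite, $C$ is a cone, $\bar x=0$, $\bar\mu=1$, and all data are integers of absolute value at most $n$.*

(b) *For quadratic instances in which $C$ is a box, convex or not, one can compute in polynomial time a number $U$ with*

$$\operatorname{cond}\le U\le 100\,(n\operatorname{cond})^{3/2}.$$

(c) *Let $\theta<3/2$ and let $\pi$ be a polynomial. Unless* P = NP, *no polynomial-time algorithm computes, for all convex quadratic instances in which $C$ is a box, a number $U$ with*

$$\operatorname{cond}\le U\le 2^{\pi(n)}\operatorname{cond}^{\,\theta}.$$

Section 2 derives a formula for $\operatorname{rad}$ and sharp sensitivity bounds for it. Theorem 1 is proved in Section 3. Section 4 carries the lower bound over to the radii of uniqueness, strong monotonicity, strong metric regularity and convergence of Newton's method.

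The radius theorems of [5], their extension in [8], and the version for the ordinary second-order condition in [2, Section 7.2] all concern a fixed reference point. Each expresses a radius through a modulus at that point. Part (a) shows that, unless P = NP, no efficiently computable modulus can do this for a moving solution, even approximately. This contrasts with the distance to ill-posedness of a conic linear system, which admits efficient estimates [7]. Parts (b) and (c) give the exact exponent that can be reached under box constraints.

The closest hardness results known to us concern other quantities. Degeneracy of a linear program is NP-complete to detect [1], and we borrow from that work the idea of making degeneracy express an exact balance among integers. Certain condition measures that range over all bases of a matrix are hard to approximate within exponential factors [10, 14]. Computing Lipschitz constants for multi-parametric quadratic programs was recently shown to be APX-hard [12]. In our lower bounds the perturbation of the objective is unstructured, and the problem is convex with a known, unique and strongly stable solution.

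## 2 Stability of a moving solution

For $c\in\mathbb R^n$ let $\Phi(c)$ be the face of $C$, possibly empty, on which $\langle c,\cdot\rangle$ is minimized. If $v\in F(x)$ and $c=\nabla g(x)-v$, then $x\in\Phi(c)$ and the critical cone is generated by $\Phi(c)-x$. Hence

$$L(x,v)=L(c):=\operatorname{span}(\Phi(c)-\Phi(c)). \tag{3}$$

Let $\delta(c)\in(0,\infty]$ be the least positive distance from $-c$ to one of the finitely many cones $N_C(x)$, $x\in C$. Since $x\in\Phi(c')$ is equivalent to $-c'\in N_C(x)$,

$$\|c'-c\|<\delta(c)\quad\Longrightarrow\quad\Phi(c')\subset\Phi(c). \tag{4}$$

The monotonicity modulus $\operatorname{mon}(F;x|v)$ of [4] is the lower limit of $\langle v'-v'',x'-x''\rangle/\|x'-x''\|^2$ as $(x',v')$ and $(x'',v'')$ tend to $(x,v)$ in $\operatorname{gph}F$ with $x'\ne x''$. We rely on the following known facts.

**Proposition 2.** *Let $v\in F(x)$ and $\mu(x,v)>0$. Then $\operatorname{mon}(F;x|v)=\mu(x,v)$. Moreover, $F$ is strongly metrically regular at $x$ for $v$: near $(v,x)$, the graph of $F^{-1}$ is the graph of a Lipschitz function $s$ defined around $v$. Its Lipschitz modulus satisfies $\operatorname{lip}(s;v)\le1/\mu(x,v)$.*

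The first assertion is in [4, Theorem 7]. The second goes back to Robinson [13]; see [6, Section 2G]. The bound follows from these by the Cauchy–Schwarz inequality.

Call a continuous function $s$ on the open ball $\{v\mid\|v\|<r\}$ an *$r$-branch* if

$$s(0)=\bar x,\qquad v\in F(s(v))\quad\text{and}\quad\mu(s(v),v)\ge r\quad\text{whenever }\|v\|<r.$$

By (3), (4) and Proposition 2, an $r$-branch exists for small $r>0$, and every $r$-branch is Lipschitz with constant $1/r$.

**Theorem 3** (radius theorem for a moving solution). *The radius $\operatorname{rad}$ is the supremum of all $r$ for which an $r$-branch exists. If $g$ is convex, then*

$$\begin{aligned}\operatorname{rad}&=\inf_{(x,v)\in\operatorname{gph}F}\max\{\|v\|,\mu(x,v)\}\\&=\inf\{\|h\|_*\mid \text{SOSC fails at some critical point of (2)}\},\end{aligned} \tag{5}$$

*and (2) has exactly one critical point whenever $\|h\|_*<\operatorname{rad}$.*

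**Proof.** Let $s$ be an $r$-branch and let $\|h\|_*<r$. The function $x\mapsto s(-\nabla h(x))$ is a contraction of $\mathbb R^n$. Its fixed point $x(h)$ is critical for (2) and satisfies

$$\|x(h)-x(h')\|\le\frac{\|h-h'\|_*}{r-\|h\|_*}.$$

The critical subspace of (2) at $x(h)$ is $L(x(h),v)$ with $v=-\nabla h(x(h))$. On unit vectors of this subspace, the Hessian form of $g+h$ is at least $r-\|h\|_*>0$. Thus $\operatorname{rad}\ge r$.

Conversely, let $r$ and $x(\cdot)$ be as in the definition of $\operatorname{rad}$, and put $s(v)=x(-\langle v,\cdot\rangle)$. We show that $s$ is an $r$-branch. Suppose that $\mu_0:=\mu(s(v),v)<r$ for some $v$ with $\|v\|<r$. Then $\mu_0>0$, and it is attained at a unit vector $\xi\in L(s(v),v)$. Take $\varepsilon>0$ with $\|v\|+\mu_0\varepsilon<r$ and define

$$h_t(x)=-\langle v,x\rangle+t\mu_0\varepsilon^2\cos\big(\langle \xi,x-s(v)\rangle/\varepsilon\big),\qquad t\in[0,1]. \tag{6}$$

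We have $\|h_t\|_*<r$, $\nabla h_t(s(v))=-v$ and $\nabla^2h_t(s(v))=-t\mu_0\xi\xi^T$. So $s(v)$ is critical for every $g+h_t$, and SOSC fails there for $t=1$.

The closed set $T=\{t\mid x(h_t)=s(v)\}$ therefore contains $0$ but not $1$. Let $t_0\in T$ and choose $\sigma$ with $t_0\mu_0<\sigma<\mu_0$. For $t$ near $t_0$, Proposition 2 gives

$$\sigma\|x(h_t)-s(v)\|\le\|\nabla h_t(x(h_t))+v\|\le t\mu_0\|x(h_t)-s(v)\|,$$

whence $t\in T$. Thus $T$ is also open in $[0,1]$, which is impossible. This proves the first assertion.

Now let $g$ be convex, and denote the first infimum in (5) by $r^*$. The sets $F^{-1}(v)$ are convex, so by Proposition 2 we have $F^{-1}(v)=\{x\}$ whenever $\mu(x,v)>0$. An $r$-branch therefore coincides with $F^{-1}$ on its domain. This gives $r\le r^*$. It also gives the uniqueness assertion, because every critical point of (2) is then a fixed point of the contraction above.

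On the other hand, let $D$ be the set of $v$ with $\|v\|<r^*$ and $F^{-1}(v)\ne\emptyset$. At the corresponding points of the graph we have $\mu\ge r^*$. Hence $D$ is open, and $F^{-1}$ is single-valued on $D$ with Lipschitz modulus at most $1/r^*$. If $[0,v)\subset D$ and $\|v\|<r^*$, then $F^{-1}$ has a limit along this segment, and $v\in D$ because $\operatorname{gph}F$ is closed. So $D$ is the whole open ball, and $F^{-1}$ is an $r^*$-branch on it.

Finally, if SOSC fails at a critical point $x$ of (2), then $v=-\nabla h(x)$ satisfies $\max\{\|v\|,\mu(x,v)\}\le\|h\|_*$. For the opposite inequality, use $h_1$ from (6) at an arbitrary point of $\operatorname{gph}F$ where $\mu$ is finite, and let $\varepsilon\to0$. $\square$

Formulas that express a distance to ill-posedness by minimizing over the location of the degenerate solution are familiar for polynomial systems; see [3].

**Corollary 4** (upper bound along a path). *If $t\mapsto(x(t),v(t))$, $t\in[0,1]$, is a continuous path in $\operatorname{gph}F$ starting at $(\bar x,0)$, then*

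$$\operatorname{rad}\le\max\Big\{\max_t\|v(t)\|,\ \mu(x(1),v(1))\Big\}.$$

*In particular, $\operatorname{rad}\le\bar\mu$.*

**Proof.** Suppose that $s$ is an $r$-branch with $r$ larger than the right side. The set of $t$ with $x(t)=s(v(t))$ is closed and contains $0$. It is open by Proposition 2. Hence it contains $1$, and $\mu(x(1),v(1))\ge r$, a contradiction. $\square$

From now on $g$ is quadratic with Hessian $A$, and $\bar c=\nabla g(\bar x)$. By (3), $\mu(x,v)$ depends only on $c=\nabla g(x)-v$, and we also write it as $\mu(c)$. Define

$$\rho=\inf_{\Phi(c)\ne\emptyset}\max\{\|c-\bar c\|,\mu(c)\},\qquad \kappa=\max\{1,\|A\|/\rho\}.$$

The choice $c=0$ shows that $\rho$ is finite, and (4) gives

$$\rho\ge\min\{\bar\mu,\delta(\bar c)\}>0. \tag{7}$$

**Theorem 5** (sharp sensitivity bounds). *For quadratic $g$ one has $\operatorname{rad}\ge\rho/\kappa$. If $g$ is also convex, then $\operatorname{rad}\ge\rho/\sqrt\kappa$. If $C$ is a box, then $\operatorname{rad}\le\rho$. Each of the two lower bounds is attained, for all values of $\rho>0$ and $\kappa\ge1$, by a problem over a box in $\mathbb R^2$.*

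**Proof.** Put $\beta=\kappa$ in general and $\beta=\sqrt\kappa$ in the convex case. Let $\Gamma$ be the part of $\operatorname{gph}F$ where $\|c-\bar c\|<\rho$. On $\Gamma$ we have $\mu\ge\rho$, so locally $x$ and $c$ are Lipschitz functions of $v$.

Take two points of $\operatorname{gph}F$ close to a given point of $\Gamma$. Their differences satisfy $\Delta v=A\Delta x-\Delta c$. We claim that

$$\|\Delta c\|\le\beta\|\Delta v\|. \tag{8}$$

This is clear if $\Delta x=0$. Otherwise (4) gives $\langle A\Delta x,\Delta x\rangle\ge\rho\|\Delta x\|^2$, and therefore

$$\langle A\Delta x,\Delta x\rangle\ge\beta^{-1}\|A\Delta x\|\,\|\Delta x\|.$$

In the convex case we have used here that $\|A\Delta x\|^2\le\|A\|\langle A\Delta x,\Delta x\rangle$. Monotonicity of $N_C$ gives $\langle\Delta c,\Delta x\rangle\le0$. If $\Delta c\neq0$, the angle between $\Delta c$ and $A\Delta x$ is thus at least $\arcsin(1/\beta)$, and (8) follows.

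Let $\|v\|<\rho/\beta$, and lift the segment $[0,v]$ to $\Gamma$, starting from $(\bar x,0)$. As far as the lift exists, it is unique, its $x$-component is $1/\rho$-Lipschitz as a function of the tilt, and (8) gives $\|c-\bar c\|\le\beta\|v\|<\rho$. It thus stays in a compact subset of $\Gamma$ and extends to the whole segment. Its endpoint depends continuously on $v$, since the lift is covered by finitely many of the localizations in Proposition 2. We obtain a $(\rho/\beta)$-branch, which proves both lower bounds.

For a box, $L(c)=\operatorname{span}\{e_i\mid c_i=0\}$. Given an index set $S$, let $A_S$ be the corresponding principal submatrix of $A$, and let $\bar c_S$ agree with $\bar c$ on $S$ and vanish elsewhere. Corollary 4, applied to the path $(\bar x,t\bar c_S)$, yields

$$\operatorname{rad}\le\max\{\|\bar c_S\|,\lambda_{\min}(A_S)\}, \tag{9}$$

where $\lambda_{\min}(A_\emptyset)=\infty$. Any $c$ with zero set $S$ has $\|c-\bar c\|\ge\|\bar c_S\|$, so $\operatorname{rad}\le\rho$.

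For sharpness take $C=\mathbb R\times\mathbb R_+$, $\bar x=0$, $\bar c=(0,1)$ and

$$A=\begin{pmatrix}1&\alpha\\ \alpha&-1\end{pmatrix}\qquad\text{or}\qquad A=\begin{pmatrix}1&\alpha\\ \alpha&\alpha^2\end{pmatrix}.$$

Then $\rho=1$, while $\kappa$ equals $\sqrt{1+\alpha^2}$ and $1+\alpha^2$, respectively. The point $(v_1,0)$ is critical for the tilt $v$ as long as $1+\alpha v_1-v_2\ge0$. This expression vanishes at a tilt of norm $(1+\alpha^2)^{-1/2}$, where $L=\mathbb R^2$ and $\mu\le0$. Corollary 4 shows that the lower bounds are attained. Other values of $\rho$ are obtained by scaling $g$. $\square$

## 3 Proof of Theorem 1

For nonconvex objectives on a box, Theorem 5 locates $\operatorname{cond}$ only between $\kappa$ and $\kappa^2$. We begin with a finer test that yields the exponent $3/2$.

Let $C$ be a box, let $\Lambda\ge\|A\|$ and let $0<r\le\Lambda$. Put

$$S=\{i\mid|\bar c_i|<r\},\qquad C_S=\{x\in C\mid x_j=\bar x_j\text{ for }j\notin S\}.$$

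For $j\notin S$ let $\sigma_j$ be the sign of $\bar c_j$, and define

$$\varphi_j(x)=\sigma_j\partial_jg(x),\qquad E_j=\inf\{g(x)-g(\bar x)\mid x\in C_S,\ \varphi_j(x)\le r/2\}.$$

We say that *$r$ passes the test* if $A_S-rI$ is positive semidefinite and $E_j\ge r^2/(16\Lambda)$ for every $j\notin S$.

**Lemma 6.** *If $r$ passes the test, then $\operatorname{rad}\ge\frac14 r^{3/2}\Lambda^{-1/2}$. If it does not, then $\operatorname{rad}\le2\sqrt n\,r$.*

**Proof.** If $A_S-rI$ is not positive semidefinite, (9) gives $\operatorname{rad}\le\sqrt n\,r$. Assume therefore that it is. Then $g-\langle v,\cdot\rangle$ has a unique minimizer $s(v)$ over $C_S$. The function $s$ is $1/r$-Lipschitz, and $s(0)=\bar x$. For $j\notin S$, the coordinate $\bar x_j$ is at its lower bound if $\sigma_j=1$ and at its upper bound if $\sigma_j=-1$. Consequently

$$v\in F(s(v))\iff\varphi_j(s(v))\ge\sigma_jv_j\ \text{ for all }j\notin S. \tag{10}$$

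Suppose that $r$ passes the test, and let $\|v\|<r':=\frac14r^{3/2}\Lambda^{-1/2}$. Then

$$g(s(v))-g(\bar x)\le\langle v,s(v)-\bar x\rangle\le\|v\|^2/r<r^2/(16\Lambda).$$

Hence $\varphi_j(s(v))>r/2>\|v\|$ for all $j\notin S$, so the inequalities in (10) hold strictly. The critical subspace is therefore contained in $\operatorname{span}\{e_i\mid i\in S\}$, and $\mu(s(v),v)\ge r\ge r'$. Thus $s$ restricts to an $r'$-branch.

Suppose now that $E:=\min_{j\notin S}E_j<r^2/(16\Lambda)$. Let $E$ be attained by an index $j$ and a point $x^*$. Since $\varphi_j(\bar x)\ge r$, we have $x^*\ne\bar x$ and $E>0$. Define $\ell\in\mathbb R^n$ by $\ell_i=-\sigma_jA_{ij}$ for $i\in S$ and $\ell_i=0$ otherwise. Then $\|\ell\|\le\Lambda$ and

$$\varphi_j(x)=|\bar c_j|-\langle\ell,x-\bar x\rangle\quad\text{on }C_S.$$

The point $x(\tau):=s(\tau\ell)$ minimizes $g+\tau\varphi_j$ over $C_S$. Hence $f(\tau):=\varphi_j(x(\tau))$ is nonincreasing, and it is Lipschitz. The multiplier rule for the problem defining $E_j$ provides $\tau^*>0$ with $x^*=x(\tau^*)$ and $f(\tau^*)=r/2$. Comparing $x(\tau)$ with $x^*$, we get

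$$\big[g(x(\tau))-g(\bar x)\big]+\tau\big[f(\tau)-r/2\big]\le E\qquad(0\le\tau\le\tau^*), \tag{11}$$

and both brackets are nonnegative.

It follows that $\varphi_i(x(\tau))\ge r/2$ for every $i\notin S$. Otherwise a small step from $x(\tau)$ toward $\bar x$ would give $E_i<E$, by convexity of $g$ on $C_S$. In view of (10), the path $(x(\tau),\tau\ell)$, $0\le\tau\le\tau^*$, lies in $\operatorname{gph}F$.

Choose $\tau_0<\tau_1$ in $[0,\tau^*]$ with $f(\tau_0)=r$ and $f(\tau_1)=3r/4$. By (11), $\tau_1<r/(4\Lambda)$. So there is $\tau\in(\tau_0,\tau_1)$ at which $\xi=x'(\tau)$ exists and

$$\langle\ell,\xi\rangle=-f'(\tau)>\Lambda.$$

If $\xi_i\ne0$, then $i\in S$ and $x_i(\tau)$ is strictly between its bounds. Hence $\partial_ig(x(\tau'))=\tau'\ell_i$ for all $\tau'$ near $\tau$. Differentiation gives $(A\xi)_i=\ell_i$ for these $i$, and therefore $\langle\xi,A\xi\rangle=\langle\ell,\xi\rangle$.

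Follow the path up to this $\tau$. Then keep $x(\tau)$ fixed and move the tilt linearly from $\tau\ell$ to $\tau\ell+\sigma_jf(\tau)e_j$. The extended path stays in $\operatorname{gph}F$, and its tilts have norm at most $r/4+r$. At its endpoint the critical subspace contains both $\xi$ and $e_j$, and

$$\langle\xi+\sigma_je_j,A(\xi+\sigma_je_j)\rangle=A_{jj}-\langle\ell,\xi\rangle<0.$$

Corollary 4 gives $\operatorname{rad}\le2r$. $\square$

Both lower bounds in Theorem 1 come from a single construction. Let $M$ be an integer $m\times k$ matrix, and let $\mathbf 1$ denote a vector of ones. Call $\sigma\in\{-1,1\}^k$ *balanced* if $M\sigma=0$ and $\langle\mathbf 1,\sigma\rangle=0$. Fix a real number $N\ge1$ and an integer

$$b\ge3+k+m+\sum_{i,j}|M_{ij}|.$$

For $x=(u,z,w,p,q)\in\mathbb R\times\mathbb R^m\times\mathbb R^k\times\mathbb R^k\times\mathbb R^k$ define

$$d=u\mathbf 1+M^Tz-p+q,\qquad\zeta=Nd-w,\qquad Q(x)=\|z\|^2+\|w\|^2+\|\zeta\|^2,$$

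and put $g_0(x)=\frac12Q(x)+\langle\mathbf 1,p+q\rangle$. With one more free variable $t\in\mathbb R$, we minimize the convex function

$$g(t,x)=\tfrac12t^2+b^4g_0(x) \tag{12}$$

over one of the sets

$$C_1=\{p\ge0,\ q\ge0\},\qquad C_2=\{p\ge0,\ q\ge0,\ \zeta=0\}.$$

These are regression problems with the Huber loss and the absolute-value loss, respectively. The variable $u$ plays the role of a median, which becomes nonunique when the residuals balance exactly.

**Proposition 7.** *For the objective (12), over $C_1$ as well as over $C_2$, the origin is a critical point with $\bar\mu=1$. Moreover:*

(i) *if there is no balanced vector, then $\operatorname{rad}=1$;*

(ii) *if there is one, then some tilt of norm at most $b^5/N$ produces a nontrivial segment of minimizers, and $\operatorname{rad}\le b^5/N$.*

**Proof.** We first study $g_0$, without the variable $t$. A feasible $x$ is critical for the tilt $v$ exactly when there is $y\in\mathbb R^k$ such that

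$$\begin{gathered}\langle\mathbf 1,y\rangle=v_u,\qquad z+My=v_z,\qquad w-y/N=v_w,\\ \lambda:=\mathbf 1-y-v_p\ge0,\qquad\lambda':=\mathbf 1+y-v_q\ge0,\qquad\langle\lambda,p\rangle=\langle\lambda',q\rangle=0.\end{gathered} \tag{13}$$

For $C_1$ one requires $y=N\zeta$. For $C_2$ the vector $y$ is a multiplier for the equation $\zeta/N=0$. In either case, every tangent vector $\xi$ satisfies

$$\langle\nabla g_0(x)-v,\xi\rangle=\langle\lambda,\xi_p\rangle+\langle\lambda',\xi_q\rangle.$$

So on the critical subspace the coordinate $p_i$ vanishes when $\lambda_i>0$, and $q_i$ vanishes when $\lambda_i'>0$.

For any vector $x$, feasible or not, put $\omega=p-q-u\mathbf 1$. Then $\omega=M^Tz-(w+\zeta)/N$, so

$$\|\omega\|\le(\|M\|+2)\,Q(x)^{1/2}\le(b-2)\,Q(x)^{1/2}. \tag{14}$$

Let $\eta=b^{-4}$, and consider a solution of (13) with $\|v\|<\eta$. Writing $\mu_0$ for the function $\mu$ associated with $g_0$, we claim that

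$$\lambda_j>0\text{ and }\lambda'_j>0\text{ for some }j\quad\Longrightarrow\quad\mu_0(x,v)\ge b^{-4}. \tag{15}$$

Indeed, $\lambda_i+\lambda_i'\ge2-2\eta>0$ for every $i$. A vector $\xi=(u,z,w,p,q)$ in the critical subspace therefore has $p_iq_i=0$ for all $i$, as well as $p_j=q_j=0$. Hence

$$|u|=|\omega_j|\le\|\omega\|,\qquad\|(p,q)\|=\|p-q\|\le(1+\sqrt k)\|\omega\|.$$

By (14),

$$\|\xi\|\le\big(1+(2+\sqrt k)(b-2)\big)Q(\xi)^{1/2}\le b^2Q(\xi)^{1/2}.$$

Since $Q$ is the Hessian form of $g_0$, this proves (15).

Passing from $g_0$ to $g$ multiplies the tilts in $x$ by $b^4$ and replaces $\mu_0$ by $\min\{1,b^4\mu_0\}$. At $x=0$ and $v=0$, system (13) holds with $y=0$ and $\lambda=\lambda'=\mathbf 1$. Thus $\bar\mu=1$.

(i) Let $x$ be critical for $g_0$ with a tilt $\|v\|<\eta$, and put $P=\langle\mathbf 1,p+q\rangle$. We have $|u|\le\|\omega\|+P$ and $\|(p,q)\|\le P$, so (14) gives $\|x\|\le bQ(x)^{1/2}+2P$. By convexity $x$ minimizes the tilted objective. Comparison with the origin yields

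$$\tfrac12Q(x)+P\le\langle v,x\rangle\le\eta\big(bQ(x)^{1/2}+2P\big).$$

Therefore $\|z\|\le Q(x)^{1/2}\le2b\eta$.

Suppose that for every $i$ one of $\lambda_i,\lambda_i'$ is zero. Then $\|y-\sigma\|<\eta$ for some $\sigma\in\{-1,1\}^k$, and (13) implies

$$|\langle\mathbf 1,\sigma\rangle|\le(1+\sqrt k)\eta<1,\qquad\|M\sigma\|\le(1+2b+\|M\|)\eta\le3b\eta<1.$$

As $\langle\mathbf 1,\sigma\rangle$ and $M\sigma$ are integral, $\sigma$ is balanced, contrary to assumption. So (15) applies. For $g$, this means that $\mu=1$ at every point of $\operatorname{gph}F$ whose tilt has norm less than $1$. Formula (5) gives $\operatorname{rad}=1$.

(ii) Let $\sigma$ be balanced. Take $z=0$, $y=\sigma$ and any $u$ with $|u|\le N^{-2}$. Let $p$ and $q$ be the positive and negative parts of $u\mathbf 1+\sigma/N^2$. Then $Nd=-\sigma/N$. Also $q_i=0$ when $\sigma_i=1$, and $p_i=0$ when $\sigma_i=-1$.

For $C_1$ choose $w=-2\sigma/N$, so that $N\zeta=y$. For $C_2$ choose $w=-\sigma/N$, so that $\zeta=0$. Then (13) holds with $v_w=-3\sigma/N$ and $v_w=-2\sigma/N$, respectively, all other components of $v$ being zero. This tilt does not depend on $u$, so it has a segment of minimizers.

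For $g$ the corresponding tilt has norm at most $3\sqrt k\,b^4/N\le b^5/N$. On the segment $\mu=0$, by Proposition 2 and convexity. It remains to apply (5). $\square$

**Completion of the proof of Theorem 1.** We reduce from Exact Cover [9]: given a $0$–$1$ matrix $H$ with $j$ columns, it is NP-complete to decide whether $H\chi=\mathbf 1$ for some $\chi\in\{0,1\}^j$. Put

$$M=[\,H,\ \ H\mathbf 1-2\cdot\mathbf 1,\ \ 0\,],$$

where the last block consists of $j+1$ zero columns. If $(\sigma',\sigma_0,\sigma'')$ is balanced, we may assume $\sigma_0=1$ after a change of sign, and then $\chi=(\sigma'+\mathbf 1)/2$ is an exact cover. Conversely, an exact cover $\chi$ gives a balanced vector with $\sigma'=2\chi-\mathbf 1$, $\sigma_0=1$ and $\sigma''=-(\sigma',1)$. The integer $b$ can be taken polynomially bounded in the size of $H$.

(a) Fix an integer $J\ge4$ with $\gamma(J+1)<J$, and let $\nu=b^J$. In the variables $t,u,z,p,q$ and $w^1,\dots,w^\nu\in\mathbb R^k$, minimize

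$$\tfrac12t^2+b^4\Big(\tfrac12\|z\|^2+\tfrac12\sum_{i=1}^\nu\|w^i\|^2+\langle\mathbf 1,p+q\rangle\Big)$$

subject to

$$p,q\ge0,\qquad w^1=2(u\mathbf 1+M^Tz-p+q),\qquad w^{i+1}=2w^i\quad(1\le i<\nu).$$

The dimension satisfies $\nu\le n\le2b\nu$. The Hessian is diagonal and positive semidefinite, and all data are integers bounded by $b^4\le n$.

Let $N=(\sum_{i=1}^\nu4^i)^{1/2}\ge2^\nu$. The linear isometry that sends $w$ to $(2^iw/N)_{i=1}^\nu$ and keeps the other variables carries problem (12) over $C_2$ onto the present one. Components of a tilt orthogonal to the span of the feasible set affect neither the critical points nor $\mu$. By (5), the two problems have the same $\bar\mu$ and the same radius.

Hence $\operatorname{rad}=\bar\mu=1$ if there is no exact cover, and $\operatorname{rad}\le b^52^{-\nu}$ if there is one. Since $n^\gamma\le2b^{\gamma(J+1)}$, the latter bound is at most $2^{-n^\gamma}$ once $b$ exceeds a constant depending on $\gamma$. We are free to choose $b$ that large.

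(b) If $A=0$, return $U=1$. Otherwise let $\Lambda$ be the largest absolute row sum of $A$, so that $\|A\|\le\Lambda\le\sqrt n\|A\|$. Apply the test to $r=\Lambda4^{-i}$ for $i=0,1,\dots$, stop at the first $i$ for which it is passed, and return $U=4\cdot8^i$.

Each test consists of a semidefiniteness check and, if that succeeds, at most $n$ convex quadratic programs. These can be solved exactly in polynomial time [11].

To bound the number of tests, note that $\delta(\bar c)$ is at least the smallest nonzero $|\bar c_j|$. Also $\bar\mu$, if finite, is the least eigenvalue of a positive definite principal submatrix of $A$. By (7) and Theorem 5, $\log(\Lambda/\operatorname{rad})$ is bounded above by a polynomial in the input length. Lemma 6 then shows that the algorithm stops after polynomially many tests.

At termination Lemma 6 gives $\operatorname{rad}\ge\Lambda/U$, so $\operatorname{cond}\le U$. If $i\ge1$, the preceding test failed, and hence

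$$\operatorname{rad}\le8\sqrt n\,\Lambda4^{-i}\le8n\|A\|4^{-i}.$$

Thus $4^i\le8n\operatorname{cond}$, which is also true for $i=0$. Therefore

$$U\le4(8n\operatorname{cond})^{3/2}\le100(n\operatorname{cond})^{3/2}.$$

(c) We may assume $\theta\ge0$. Use problem (12) over the box $C_1$, with $N$ an integer. Its dimension $n=2+m+3k$ does not depend on $N$. The diagonal entry of $A$ belonging to $p_1$ is $b^4N^2$, and $\|\zeta\|\le Nb\|x\|$. Hence

$$b^4N^2\le\|A\|\le2b^6N^2.$$

By Proposition 7, $\operatorname{cond}\le2b^6N^2$ if there is no exact cover, while $\operatorname{cond}\ge N^3/b$ if there is one.

Choose $N$, with polynomially many digits, so that $N^{3-2\theta}>3b^{10}2^{\pi(n)}$. When there is no exact cover, an algorithm as in (c) returns

$$U\le3b^92^{\pi(n)}N^{2\theta}<N^3/b.$$

When there is one, it returns $U\ge N^3/b$. It would therefore decide Exact Cover in polynomial time. $\square$

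*Remark.* For the class of instances in (a), $\gamma$ cannot be taken larger than $1$. Indeed, $\delta(\bar c)$, if finite, is the positive distance from an integer vector to the span of fewer than $n$ independent integer vectors of norm at most $n^{3/2}$. Its square is a quotient of Gram determinants, so $\delta(\bar c)\ge n^{-3n/2}$. Then (7) and Theorem 5 give $\operatorname{rad}\ge n^{-3n-2}$.

## 4 Applications

The lower bound is not tied to SOSC, or to perturbations that are gradients. For the instances in Theorem 1(a), the mapping $F$ is maximal monotone. Perturb it by a function $f:\mathbb R^n\to\mathbb R^n$, whose *size* is the larger of $\sup_x\|f(x)\|$ and the Lipschitz constant of $f$. Consider the following properties:

- (P1) $F+f$ has exactly one zero.
- (P2) $\operatorname{mon}(F+f;x|0)>0$ at every zero $x$ of $F+f$.
- (P3) $F+f$ is strongly metrically regular for $0$ at each of its zeros.

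Consider also perturbations $h$ with locally Lipschitz Hessian, of size $\|h\|_*$, and the Newton iteration for (2),

$$\nabla(g+h)(x_i)+\nabla^2(g+h)(x_i)(x_{i+1}-x_i)+N_C(x_{i+1})\ni0. \tag{16}$$

The relevant property here is:

- (P4) Some critical point $x^*$ of (2) has a neighborhood $O$ such that, from every $x_0\in O$, iteration (16) generates a unique sequence in $O$, and this sequence converges quadratically to $x^*$.

The radius of each property is the infimum of the sizes of the perturbations for which it fails. The radii of (P2) and (P4) are the counterparts, for a moving solution, of those in Theorems 6 and 9 of [4].

**Theorem 8** (lower bound for other radii). *Let $\gamma\in(0,1)$. For each of* (P1)–(P4), *and for the class of convex instances in Theorem 1(a), it is NP-hard to distinguish a radius of at least $1$ from a radius of at most $2^{-n^\gamma}$.*

**Proof.** We use the instances constructed for Theorem 1(a). Suppose first that there is no exact cover. By the proof of Theorem 3, $F^{-1}$ coincides on the open unit ball with a $1$-branch $s$. If $f$ has size $\alpha<1$, the zeros of $F+f$ are the fixed points of the contraction $x\mapsto s(-f(x))$. This gives (P1).

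At the zero, the monotonicity modulus of $F+f$ is at least $1-\alpha$, by Proposition 2 and the Cauchy–Schwarz inequality. This gives (P2). For small $y$, the inclusion $y\in F(x)+f(x)$ is equivalent to $x=s(y-f(x))$. The unique solution of this equation is Lipschitz in $y$, which gives (P3). If $\|h\|_*<1$, then (2) has a critical point satisfying SOSC, and this implies (P4) by [6, Theorem 6D.2].

Suppose next that there is an exact cover. Then a tilt $v$ with $\|v\|\le2^{-n^\gamma}$ makes $F^{-1}(v)$ a convex set with more than one point. For the constant function $f=-v$, no zero of $F+f$ is isolated, so (P1)–(P3) fail. For $h=-\langle v,\cdot\rangle$, every neighborhood of a critical point contains another critical point, and the constant sequence at the latter satisfies (16). Hence (P4) fails as well. $\square$
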